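# Ascending Chains and the Inference of Minimal Concepts from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the target of inductive inference may lie outside the hypothesis space, one can ask for a minimal hypothesis that includes it. Mukouchi proved that an indexed family with finite elasticity and M-finite thickness is reliably minimally inferable from positive data.

We replace finite elasticity by a necessary and sufficient condition, and we weaken the thickness assumption. An indexed family with *locally* M-finite thickness is reliably minimally inferable if and only if no infinite ascending chain of its concepts has a minimal upper bound in the family. For arbitrary indexed families, we characterize reliable minimal inferability by a recursive look-ahead in Mukouchi's minimality test. We also answer his question whether minimal inference can always be made reliable: it can under MEF-condition, but not in general, even under finite elasticity. As applications, the finitely generated subsemigroups of Σ⁺ and the linear sets are reliably minimally inferable, whereas the k-reversible languages over two or more letters are not minimally inferable.

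## 1. Introduction

In Gold's identification in the limit[7], a machine receives examples of a concept and must settle on a correct description of it. The concept is promised to belong to a given hypothesis space. Mukouchi[14] dropped this promise and required the machine to settle on a minimal concept of the space that includes the target, whenever there is one. The inference is called reliable if the machine diverges on all other targets.

His main theorem says that finite elasticity and M-finite thickness together imply reliable minimal inferability. He observed that finite elasticity is not necessary and that M-finite thickness alone is not sufficient. He also left open whether every minimally inferable class is reliably minimally inferable.

Several related problems have been studied since. Sato[15] examined identification and refutation under M-finite thickness, and Ambainis et al.[1] obtained ordinal mind change bounds for identification from Mukouchi's two assumptions. Kobayashi&Yokomori[11] treated approximation by the *least* concept including the target, and related it to finite elasticity and order-theoretic conditions. They also showed that regular targets can be approximated by reversible languages[12]. Jain&Kinber[9] and Kleinberg&Wei[10] considered targets that are subsets of a concept in the class. Freydenberger&Reidenbach[5] inferred descriptive patterns from finite "telling sets" inside the target. In a statistical setting, Høgsgaard&Pabbaraju[8] obtained minimal identification when the support of the distribution includes a tell-tale of an optimal language.

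In this paper we determine exactly what must replace finite elasticity in Mukouchi's theorem. Our main result, Theorem 3.5, states that for a class with locally M-finite thickness,

> *reliable minimal inferability holds if and only if no infinite ascending chain of the class has a minimal upper bound in the class.*

Finite elasticity forbids such chains altogether, so Mukouchi's theorem is a special case. The condition depends only on the inclusion order of the class. When it holds, every minimal concept of every target has a tell-tale inside that target, and Mukouchi's own procedure succeeds. When it fails, not even a noncomputable learner succeeds.

Section 2 fixes the terminology. Section 3 proves the main theorem, and then a characterization of reliable minimal inferability that needs no thickness assumption. Section 4 settles Mukouchi's question. Section 5 applies the main theorem to natural classes with infinite elasticity.

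## 2. Preliminaries

Let N = {1, 2, …} and N₀ = N ∪ {0}. We fix a universal set U with an effective enumeration w₁, w₂, …, and call its subsets *concepts*. We write L⁽ⁿ⁾ = L ∩ {w₁, …, wₙ}. A *class* is an indexed family C = {Lᵢ}_{i∈N}, that is, "w ∈ Lᵢ" is decidable uniformly in w and i. Cardinalities of subfamilies of C count concepts, not indices.

A *text* of a nonempty concept L is an infinite sequence σ whose set of entries is L. Its initial segment of length n is σ[n], and τ⁺ is the set of entries of a finite sequence τ. For a nonempty finite set T, let σ_T be the text that lists T cyclically in a fixed effective order. "Almost all" means all but finitely many.

Let Min(L) be the set of inclusion-minimal members of {K ∈ C | L ⊆ K}. These are the *minimal concepts* of L.

An *inductive inference machine* (IIM) is a total recursive function M from finite sequences to indices. It *converges to i* on σ if M(σ[n]) = i for almost all n. Totality is no restriction below. A machine that works at its own pace can be simulated for n steps on σ[n]; we repeat its latest guess if that guess includes σ[n]⁺, and output n otherwise.

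**Definition 2.1** (Mukouchi[14]). An IIM *minimally infers* C if, on every text of every nonempty L with Min(L) ≠ ∅, it converges to an index of a member of Min(L).

It does so *reliably* if, in addition, it converges on no text of an L with Min(L) = ∅. A machine that may stop with a refutation sign does so *refutably* if, instead, it gives that sign on exactly those texts. The class is *strong-minimally inferable* if it is minimally inferable and Min(L) ≠ ∅ for every nonempty L.

All inference in this paper is from positive data. For negative results we use a more lenient criterion.

**Definition 2.2.** A class C is *weakly minimally inferable* if there is a function H from finite sequences to C, not necessarily computable, with the following property. On every text σ of every nonempty L with Min(L) ≠ ∅, we have H(σ[n]) ∈ Min(L) for almost all n.

Each criterion of Definition 2.1 implies this one.

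**Definition 2.3** (Wright[19], Motoki et al.[13]). A class C has *infinite elasticity* if there are v₀, v₁, … ∈ U and K₁, K₂, … ∈ C with {v₀, …, vₙ₋₁} ⊆ Kₙ and vₙ ∉ Kₙ for all n ≥ 1. Otherwise it has *finite elasticity*.

**Definition 2.4** (Sato&Moriyama[16]). A class C satisfies *MEF-condition* if, for each nonempty finite T, every K ∈ C with T ⊆ K includes a member of Min(T). It satisfies *MFF-condition* if Min(T) is finite for each such T. It has *M-finite thickness* if it satisfies both.

For finite T, let econs(T) be 1 if some member of C includes T, and 0 otherwise.

**Theorem 2.1** (Mukouchi[14], Theorem 3.6 and Corollaries 3.7 and 3.11). *Let C have finite elasticity and M-finite thickness. Then C is reliably minimally inferable. It is strong-minimally inferable if U ∈ C, and refutably minimally inferable if econs is recursive.*

**Definition 2.5.** An *anchor* is a pair (T, i) such that T is a nonempty finite set and Lᵢ ∈ Min(T). It is an anchor *for L* if T ⊆ L ⊆ Lᵢ.

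Thus (T, i) is an anchor exactly when T is a nonempty finite tell-tale of Lᵢ in the sense of Angluin[2]. Asking for the tell-tale to lie inside the target is the idea used in [5] and [8].

**Lemma 2.2** (Blum&Blum[4]). *Let M be any function from finite sequences to indices that converges on every text of a nonempty concept L. Then there is a finite sequence τ over L such that M(τρ) = M(τ) for all finite sequences ρ over L.*

Such a τ is called a *locking sequence* for L.

## 3. Characterizations of Minimal Inferability

We first introduce the two notions that appear in the main theorem.

**Definition 3.1.** A *chain* of C is an infinite sequence A₁ ⊊ A₂ ⊊ ⋯ of members of C. Its *minimal upper bounds* are the members of Min(⋃ₙ Aₙ).

A class with a chain has infinite elasticity: take v₀ ∈ A₂, Kₙ = Aₙ₊₁ and vₙ ∈ Aₙ₊₂ ∖ Aₙ₊₁.

**Definition 3.2.** A *basis* of a family D of concepts is a subfamily 𝔅 ⊆ D such that each member of D includes a member of 𝔅. Put

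C[T, F] = {K ∈ C | T ⊆ K and K ∩ F = ∅}.

A class C has *locally M-finite thickness* if, for every K ∈ C and every nonempty finite T ⊆ K, there is a finite F ⊆ U ∖ K such that C[T, F] has a finite basis.

M-finite thickness is exactly the case where F = ∅ always works. Indeed, under M-finite thickness Min(T) is a finite basis of C[T, ∅]. Conversely, the minimal members of a finite basis of C[T, ∅] form a basis and are precisely the members of Min(T). Example 3.1 below shows that the local condition is strictly weaker.

The next lemma is a countable form of Rudin's lemma from domain theory (cf. Gierz et al.[6]). König's lemma is also combined with M-finite thickness in [1].

**Lemma 3.1.** *Let D₁ ⊇ D₂ ⊇ ⋯ be nonempty families of concepts, each with a finite basis. Then there are Aₙ ∈ Dₙ such that A₁ ⊆ A₂ ⊆ ⋯.*

*Proof.* Let 𝔅ₙ be a finite basis of Dₙ. It is nonempty. Each member of 𝔅ₙ₊₁ belongs to Dₙ, and so includes a member of 𝔅ₙ. Hence for each n there is a sequence A₁ ⊆ ⋯ ⊆ Aₙ with Aₘ ∈ 𝔅ₘ for all m ≤ n. These sequences form an infinite, finitely branching tree, which has an infinite path by König's lemma. ∎

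**Lemma 3.2.** *Let C have locally M-finite thickness, and suppose that no chain of C has a minimal upper bound. If L is nonempty and Lᵢ ∈ Min(L), then there is an anchor (T, i) for L.*

*Proof.* Write L as the union of nonempty finite sets T₁ ⊆ T₂ ⊆ ⋯. Suppose that no (Tₙ, i) is an anchor. Then the families

Dₙ = {K ∈ C | Tₙ ⊆ K ⊊ Lᵢ}

are nonempty and decreasing.

For each n, choose a finite Fₙ ⊆ U ∖ Lᵢ such that C[Tₙ, Fₙ] has a finite basis 𝔅ₙ. Each K ∈ Dₙ lies in C[Tₙ, Fₙ], so it includes some B ∈ 𝔅ₙ. Since Tₙ ⊆ B ⊆ K ⊊ Lᵢ, we have B ∈ Dₙ. Thus 𝔅ₙ ∩ Dₙ is a finite basis of Dₙ.

Lemma 3.1 gives A₁ ⊆ A₂ ⊆ ⋯ with Aₙ ∈ Dₙ. Their union includes L and is included in Lᵢ. No single Aₙ includes L, because Lᵢ ∈ Min(L). Hence the sequence is not eventually constant, and deleting repetitions yields a chain.

The concept Lᵢ is an upper bound of this chain. Any upper bound K ∈ C with K ⊆ Lᵢ includes L, and so equals Lᵢ. Thus Lᵢ is a minimal upper bound, a contradiction. ∎

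We now describe the test used by our machines.

**Definition 3.3.** A *look-ahead* is a total recursive function g with g(n) ≥ n. An index i *passes the g-test on σ[n]* if

1. σ[n]⁺ ⊆ Lᵢ, and
2. for every j ≤ n, if σ[n]⁺ ⊆ Lⱼ and Lⱼ^(g(n)) ⊆ Lᵢ, then Lᵢ⁽ⁿ⁾ ⊆ Lⱼ.

For g(n) = n we call this the *plain test*.

The plain test is the one used in [14]. *Mukouchi's procedure* outputs the least i ≤ n that passes the plain test on σ[n], and outputs n if there is none.

**Lemma 3.3.** *Let C be any class, g a look-ahead, and σ a text of L. If Lᵢ ∉ Min(L), then i fails the g-test on σ[n] for almost all n.*

*Proof.* If L ⊈ Lᵢ, condition 1 eventually fails. Otherwise L ⊆ Lⱼ ⊊ Lᵢ for some j. Condition 2 then fails whenever n ≥ j and U⁽ⁿ⁾ meets Lᵢ ∖ Lⱼ. ∎

**Lemma 3.4.** *Let C have locally M-finite thickness, let σ be a text of L, and let (T, i) be an anchor for L. Then i passes the plain test on σ[n] for almost all n.*

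*Proof.* Condition 1 always holds. Choose a finite F ⊆ U ∖ Lᵢ such that C[T, F] has a finite basis 𝔅. Since Lᵢ ∈ Min(T), each B ∈ 𝔅 other than Lᵢ has an element outside Lᵢ. Add one such element for each of these B to F, and call the resulting finite set F′. Then F′ ∩ Lᵢ = ∅.

Let n be so large that T ⊆ σ[n]⁺ and F′ ⊆ U⁽ⁿ⁾. Suppose that σ[n]⁺ ⊆ Lⱼ and Lⱼ⁽ⁿ⁾ ⊆ Lᵢ. Then Lⱼ ∩ F′ = ∅. In particular Lⱼ ∈ C[T, F], so Lⱼ includes some B ∈ 𝔅. This B is disjoint from F′, so B = Lᵢ. Thus condition 2 holds. ∎

**Theorem 3.5.** *For a class C with locally M-finite thickness, the following are equivalent.*

*(a) No chain of C has a minimal upper bound.*

*(b) For every nonempty L and every i with Lᵢ ∈ Min(L), there is an anchor (T, i) for L.*

*(c) Mukouchi's procedure reliably minimally infers C.*

*(d) C is reliably minimally inferable.*

*(e) C is minimally inferable.*

*(f) C is weakly minimally inferable.*

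*The implication from (f) to (a) holds for every class.*

*Proof.* (a)⇒(b) is Lemma 3.2.

(b)⇒(c). Let σ be a text of L. By Lemma 3.4, each index of a member of Min(L) passes the plain test for almost all n. By Lemma 3.3, each other index fails it for almost all n. So if Min(L) ≠ ∅, the procedure converges to the least i with Lᵢ ∈ Min(L). If Min(L) = ∅, it outputs each index only finitely often.

(c)⇒(d)⇒(e)⇒(f) follow from the definitions.

(f)⇒(a). We adapt Gold's argument[7], and use no thickness assumption. Let H be as in Definition 2.2. Suppose that a chain A₁ ⊊ A₂ ⊊ ⋯ has a minimal upper bound, and let L = {v₁, v₂, …} be its union. Starting with the empty sequence τ₀, we define finite sequences τₛ over L.

*Stage s (≥ 1).* Choose m with τₛ₋₁⁺ ∪ {vₛ} ⊆ Aₘ, and extend τₛ₋₁vₛ to a text of Aₘ. Since Min(Aₘ) = {Aₘ}, this text has an initial segment τₛ that extends τₛ₋₁vₛ and satisfies H(τₛ) = Aₘ.

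The limit of the τₛ is a text of L. On it, H infinitely often takes a value that does not include L. Since Min(L) ≠ ∅, this contradicts the choice of H. ∎

The proof shows more than convergence to one minimal concept. Under the conditions of the theorem, the plain test decides in the limit, for every i, whether Lᵢ is a minimal concept of the target.

**Example 3.1.** Let U be the vertex set of a graph in which all degrees are finite. Let C be any class of finite connected vertex sets. Given ∅ ≠ T ⊆ K ∈ C, let F be the set of neighbors of K outside K. Every member of C[T, F] is then a subset of K, so C has locally M-finite thickness. No chain has an upper bound, since all members of C are finite. Hence C is reliably minimally inferable.

Such a class need not have M-finite thickness. Take the vertex sets of simple cycles in the grid ℤ². The boundary of each axis-parallel square through a vertex v is a minimal concept of {v}, so MFF-condition fails.

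**Example 3.2.** Some thickness assumption is needed in Theorem 3.5. The class consisting of N and all sets N ∖ {n} satisfies MEF-condition and has no chain. But N has no finite tell-tale, so the class is not even identifiable in the limit (Angluin[2]).

For the two stronger criteria, finite elasticity turns out to be necessary. This gives converses to the last two assertions of Theorem 2.1. Part (a) is a counterpart, for minimal concepts, of the results on least concepts in [11].

**Corollary 3.6.** *Let C have M-finite thickness.*

*(a) C is strong-minimally inferable if and only if it has finite elasticity and U ∈ C.*

*(b) C is refutably minimally inferable if and only if it has finite elasticity and econs is recursive.*

*Proof.* Sufficiency is Theorem 2.1. Assume that C is inferable in either sense.

*Claim: C has no chain.* Suppose that L is the union of a chain. In case (a), Min(L) ≠ ∅ by definition. In case (b), every initial segment of a text of L extends to a text of a member of the chain. So the machine never refutes on a text of L, and again Min(L) ≠ ∅. This contradicts Theorem 3.5, and the claim follows.

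Now suppose that v₀, v₁, … and K₁, K₂, … witness infinite elasticity. Put L = {v₀, v₁, …}, Tₙ = {v₀, …, vₙ₋₁} and

Dₙ = {K ∈ C | Tₙ ⊆ K and L ⊈ K}.

These families decrease. Each Dₙ contains Kₙ and has the finite basis Dₙ ∩ Min(Tₙ). Lemma 3.1 gives an ascending sequence whose union includes L, although none of its terms does. It contains a chain, contrary to the claim.

In case (a), Min(U) ≠ ∅ means that U ∈ C. In case (b), given a nonempty finite T, we search for an i with T ⊆ Lᵢ while running the machine on σ_T. By MEF-condition, the machine refutes exactly when there is no such i. This computes econs(T). ∎

We turn to arbitrary classes. Here Mukouchi's procedure may fail on a reliably minimally inferable class ([14], Example 3.2, due to Kapur). We show that the procedure P_g in Figure 1 always repairs this, for a suitable look-ahead g. In the figure, d₁, d₂, … is a fixed recursive sequence in which every index occurs infinitely often.

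```
Procedure P_g;
begin
  p := 1;
  for n := 1, 2, ... do begin
    read the n-th entry of the text σ;
    if d_p fails the g-test on σ[n] then p := p + 1;
    output d_p
  end
end.
```

*Figure 1: Inference with look-ahead g*

**Lemma 3.7.** *Let σ be a text of L. If some index passes the g-test on σ[n] for almost all n, then P_g converges on σ. If P_g converges to i on σ, then Lᵢ ∈ Min(L).*

*Proof.* Suppose that i passes for all n ≥ n₀. Choose q > n₀ with d_q = i. Position q cannot be tested before stage n₀, so p never exceeds q, and P_g converges.

If p is unbounded, every index is output infinitely often. So if P_g converges to i, then p is eventually constant and i passes for almost all n. Lemma 3.3 gives Lᵢ ∈ Min(L). ∎

Let E be the set of nonempty finite sets T with Min(T) ≠ ∅. We consider two conditions on C.

- **(R1)** E is a Σ⁰₂ set.
- **(R2)** If L is nonempty and Min(L) ≠ ∅, then each finite subset of L is included in some T ∈ E with T ⊆ L.

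**Theorem 3.8.** *For an arbitrary class C, the following are equivalent.*

*(a) C is reliably minimally inferable.*

*(b) C is minimally inferable and satisfies (R1) and (R2).*

*(c) There is a Σ⁰₂ set of anchors that contains an anchor for every nonempty L with Min(L) ≠ ∅.*

*(d) P_g reliably minimally infers C for some look-ahead g.*

*Proof.* (a)⇒(b). Let M reliably minimally infer C. Then T ∈ E if and only if M converges on σ_T, which gives (R1).

Let L be nonempty with Min(L) ≠ ∅, and let τ be a locking sequence for L. For every nonempty finite T with τ⁺ ⊆ T ⊆ L, the machine converges on the text τσ_T of T. By reliability T ∈ E. This gives (R2).

(b)⇒(c). Let M minimally infer C. Let S be the set of pairs (T, i) such that T ∈ E and M converges to i on τσ_T for some finite sequence τ over T. By (R1), S is Σ⁰₂. Each pair in S is an anchor, since τσ_T is a text of T and Min(T) ≠ ∅.

Let L be nonempty with Min(L) ≠ ∅. Take a locking sequence τ for L and put i = M(τ). Extending τ to a text of L shows that L ⊆ Lᵢ. By (R2), there is a T ∈ E with τ⁺ ⊆ T ⊆ L. Then (T, i) belongs to S and is an anchor for L.

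(c)⇒(d). Write the given set as {(T, i) | ∃u ∀v R(T, i, u, v)} with R recursive. For a given n, consider the finitely many quadruples (T, i, j, u) such that

∅ ≠ T ⊆ U⁽ⁿ⁾, i, j, u ≤ n, T ⊆ Lⱼ and Lᵢ⁽ⁿ⁾ ⊈ Lⱼ.

Let g(n) be the least m ≥ n such that each of them satisfies

Lⱼ⁽ᵐ⁾ ⊈ Lᵢ, or ¬R(T, i, u, v) for some v ≤ m.  (∗)

Such an m exists. If R(T, i, u, v) fails for some v, then (∗) holds for all large m. Otherwise (T, i) is an anchor. Since T ⊆ Lⱼ and Lⱼ ≠ Lᵢ, we get Lⱼ ⊈ Lᵢ, and again (∗) holds for all large m. Thus g is a look-ahead.

Let σ be a text of L with Min(L) ≠ ∅. Choose an anchor (T, i) for L and a number u with ∀v R(T, i, u, v). Let n be so large that i, u ≤ n and T ⊆ σ[n]⁺ ∩ U⁽ⁿ⁾. If j ≤ n, σ[n]⁺ ⊆ Lⱼ and Lᵢ⁽ⁿ⁾ ⊈ Lⱼ, then (∗) gives Lⱼ^(g(n)) ⊈ Lᵢ. Hence i passes the g-test on σ[n].

By Lemma 3.7, P_g converges on σ to an index of a member of Min(L). By the same lemma, it does not converge when Min(L) = ∅.

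(d)⇒(a) is immediate. ∎

## 4. Separations

Theorem 3.8 shows that (R1) and (R2) are exactly what reliability adds to minimal inferability. We first note that both follow from MEF-condition.

**Corollary 4.1.** *A class satisfying MEF-condition is minimally inferable if and only if it is reliably minimally inferable.*

*Proof.* Here E consists of the nonempty finite subsets of members of C. So E is recursively enumerable, and (R2) holds. Apply Theorem 3.8. ∎

Without MEF-condition, either requirement can fail for a minimally inferable class.

**Example 4.1.** Let U consist of distinct elements bₙ and c_{n,r} for n, r ∈ N, and put B = {b₁, b₂, …}. Let C consist of U and the concepts

K_{n,m} = {b₁, …, bₙ} ∪ {c_{n,r} | r ≥ m}  (n, m ∈ N).

Let L be nonempty. There are three cases.

(i) L contains some c_{n,r}. Fix such an n, and let m be least with c_{n,m} ∈ L. If L ⊆ K_{n,m}, then Min(L) = {K_{n,m}}. Otherwise Min(L) = {U}.

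(ii) L is an infinite subset of B. Then Min(L) = {U}.

(iii) L is a finite subset of B. Then L is included in some K_{n,m}, and whenever it is, it is also included in the smaller K_{n,m+1}. So Min(L) = ∅.

Consider the machine that guesses U while its data lie in B, and afterwards guesses the unique minimal concept of its data, as given by (i). It converges correctly in cases (i) and (ii), so C is minimally inferable.

However, (R2) fails for L = B, so C is not reliably minimally inferable. Our derivation of (R2) did not use computability. Hence no noncomputable machine is reliable on this class either.

The second separation holds even when two of the three conditions in Mukouchi's theorem are retained.

**Theorem 4.2.** *There is a class with finite elasticity, satisfying MFF-condition, that is minimally inferable but not reliably minimally inferable.*

*Proof.* Let W₁, W₂, … be a standard enumeration of the recursively enumerable sets. Let U consist of distinct elements a_e, b_{e,k,r} and c_{e,k,s}, with all subscripts in N. Put Y_{e,k} = {c_{e,k,s}} if s is the first stage by which k elements have entered W_e. Put Y_{e,k} = ∅ if there is no such stage. Let C consist of the concepts

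K_e = {a_e} ∪ {b_{e,k,r} | k, r ∈ N},

K_{e,k,m} = {a_e} ∪ {b_{e,k,r} | r ≥ m} ∪ Y_{e,k}.

Membership is uniformly decidable, so C is an indexed family.

Let L be a nonempty subset of a member of C. All its elements have the same first subscript e, and one of four cases occurs.

(i) L contains elements b_{e,k,r} for two different values of k. Then only K_e includes L.

(ii) L contains such elements for exactly one k, and m is the least r that occurs. Then L ⊆ K_{e,k,m}. Every member of C including L is K_e or some K_{e,k,m′} with m′ ≤ m. None of these is a proper subset of K_{e,k,m}, so K_{e,k,m} ∈ Min(L).

(iii) L contains no b-element but contains some c_{e,k,s}. The members of C including L are K_{e,k,1} ⊋ K_{e,k,2} ⊋ ⋯, so Min(L) = ∅.

(iv) L = {a_e}. No K_{e,k,m} is minimal for L. The concept K_e is minimal exactly when every Y_{e,k} is nonempty, that is, when W_e is infinite.

(I) *C satisfies MFF-condition.* Each b-element belongs to only finitely many members of C. In cases (iii) and (iv) there is at most one minimal concept.

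(II) *C has finite elasticity.* In a witness of infinite elasticity, v₀, v₁, v₂ are distinct and lie together in infinitely many distinct members of C. A member of C has at most two elements that are not b-elements. So one of the three is a b-element, which contradicts the observation in (I).

(III) *C is minimally inferable.* The machine reads e from its first datum. If the b-elements seen so far have exactly one value of k, it guesses K_{e,k,m}, where m is the least r seen. Otherwise it guesses K_e. By the four cases, it converges correctly whenever Min(L) ≠ ∅.

(IV) *C is not reliably minimally inferable.* By (iv), {a_e} ∈ E if and only if W_e is infinite. The latter property is Π⁰₂-complete (cf. Soare[17]), and hence not Σ⁰₂. Thus (R1) fails. ∎

The relations obtained are summarized below.

| Assumption on C | Relation |
|---|---|
| locally M-finite thickness | reliably minimal ⇔ minimal ⇔ no chain has a minimal upper bound |
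| MEF-condition | reliably minimal ⇔ minimal |
| finite elasticity and MFF-condition | minimal does not imply reliably minimal |
| none | reliably minimal ⇔ minimal together with (R1) and (R2) |

## 5. Classes with Infinite Elasticity

Mukouchi applied Theorem 2.1 to elementary formal systems (EFS's) with a bounded number of axioms. We begin with EFS's that have fixed rules and any finite number of ground axioms.

Let Σ be a finite alphabet and U = Σ⁺. A *pattern* is a nonempty string of letters and variables. Ground instances are obtained by substituting words of Σ⁺ for the variables.

**Definition 5.1.** A *growing system* is a finite set Γ of clauses p(π) ← p(π₁), …, p(πₘ), with m ≥ 1 and patterns as arguments, such that in every ground instance the head word is longer than each body word.

A language is *closed* if it contains the head word of each ground instance whose body words it contains. Let ⟨W⟩ be the least closed language including W, and put

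C_Γ = {⟨W⟩ | W ⊆ Σ⁺ is finite}.

A word w of a closed language K is *irreducible in K* if it is not the head word of a ground instance with all body words in K.

The length condition forces every body variable to occur in the head. So each word is the head of finitely many ground instances, and these can be computed. Membership in ⟨W⟩ is therefore decidable by recursion on length, and C_Γ is an indexed family. It has M-finite thickness, because ⟨T⟩ is the least member including a finite set T.

By induction on length, every closed K is generated by its irreducible words. If w is irreducible in K, then K ∖ {w} is closed.

**Theorem 5.1.** *Let Γ be a growing system. Then C_Γ is minimally inferable if and only if K ∖ {w} ∈ C_Γ for every K ∈ C_Γ and every w irreducible in K. In that case it is reliably minimally inferable.*

*Proof.* Assume the condition. Let L be the union of a chain, and let K = ⟨W⟩ include L, with W finite. The language L is closed. It differs from K, since otherwise W would lie in one member of the chain. So some irreducible word w of K is missing from L. Then K ∖ {w} is a smaller upper bound in C_Γ. Thus no chain has a minimal upper bound, and Theorem 3.5 applies.

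Conversely, suppose that w is irreducible in K ∈ C_Γ and that L = K ∖ {w} ∉ C_Γ. Since L is closed, it is the union of the languages ⟨L⁽ⁿ⁾⟩, none of which equals L. These languages contain a chain with union L, and K is a minimal upper bound of it. By Theorem 3.5, C_Γ is not minimally inferable. ∎

**Corollary 5.2.** *The classes {W⁺ | W ⊆ Σ⁺ finite} and {Σ\*WΣ\* | W ⊆ Σ⁺ finite} are reliably minimally inferable. Both have infinite elasticity if Σ has at least two letters.*

*Proof.* The first class is C_Γ for the single clause p(xy) ← p(x), p(y). Every product of at least two generators splits into blocks of two or three generators. Hence, for w irreducible in W⁺,

W⁺ ∖ {w} = ⟨(W ∖ {w}) ∪ W² ∪ W³⟩.

The second class is C_Γ for the clauses p(ax) ← p(x) and p(xa) ← p(x), where a ∈ Σ. A word with w as a proper factor has a factor in Σw ∪ wΣ. Hence, for w irreducible in ⟨W⟩,

⟨W⟩ ∖ {w} = ⟨(W ∖ {w}) ∪ Σw ∪ wΣ⟩.

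So Theorem 5.1 applies to both classes. For distinct letters a and b, the sets {aba, ab²a, …, abⁿa} generate a chain in each. ∎

Next let U = N₀^d. A *linear set* is a set c + M, where c ∈ N₀^d and M is a finitely generated submonoid of N₀^d. Linear sets are known to be identifiable from positive data (Takada[18]). Here a target may have several minimal concepts. For d = 1, both 3 + 2N₀ and 3N₀ + 5N₀ are minimal for {3, 5}.

**Theorem 5.3.** *For every d ≥ 1, the class of linear subsets of N₀^d is reliably minimally inferable. It has infinite elasticity for d ≥ 2.*

*Proof.* For d ≥ 2, the monoids generated by (1,0), (1,1), …, (1,n), padded with zeros, form a chain.

If a nonempty finite T is included in c + M, then c ≤ t coordinatewise for all t ∈ T. There are finitely many such c. For each of them, the least possible M is the monoid generated by T − c. So the class has M-finite thickness, and it remains to verify Theorem 3.5 (a).

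Write |x| for the sum of the coordinates of x. Call w ∈ M *irreducible* if it is nonzero and is not a sum of two nonzero elements of M. Let M be generated by a finite set P of nonzero vectors. Its irreducible elements lie in P, and they generate M by induction on |x|. For irreducible w, the set M ∖ {w} is the monoid generated by the finite set

(P ∖ {w}) ∪ (P + P) ∪ (P + P + P).

Consider a chain of linear sets cₙ + Mₙ. Since cₙ₊₁ ≤ cₙ, we may discard finitely many terms and assume that all cₙ equal one vector c′. Then the Mₙ increase strictly, so the monoid M∞ = ⋃ₙ Mₙ is not finitely generated.

Suppose that c + M is a minimal upper bound, and put e = c′ − c. Then e ∈ M and e + M∞ ⊆ M. Every irreducible element w of M lies in e + M∞, since otherwise c + (M ∖ {w}) would be a smaller upper bound.

(I) *Case e = 0.* Then M∞ contains all irreducible elements of M. So M∞ = M is finitely generated, a contradiction.

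(II) *Case e ≠ 0.* Let λ be any real linear functional with λ(e) = 0. Let ρ be the maximum of λ(w)/|w| over the irreducible elements w of M. Then λ(x) ≤ ρ|x| for all x ∈ M. The maximum is attained at some w = e + m with m ∈ M∞. Since e + 2m ∈ M,

2ρ(|e| + |m|) = 2λ(e + m) = λ(e + 2m) ≤ ρ(|e| + 2|m|).

Thus ρ|e| ≤ 0, and so ρ ≤ 0. It follows that λ(x) = λ(e + x) ≤ 0 for all x ∈ M∞. The same argument applies to −λ, so λ vanishes on M∞.

As λ was arbitrary, M∞ lies on the line spanned by e. The map x ↦ |x| therefore embeds M∞ in N₀. Every submonoid of N₀ is finitely generated, so we again have a contradiction. ∎

Finally we give a negative application. Let U = Σ\*, and write u⁻¹K = {z | uz ∈ K}. By Angluin[3], a regular language K is *k-reversible* if and only if

u₁vw, u₂vw ∈ K and |v| = k imply (u₁v)⁻¹K = (u₂v)⁻¹K.

She proved that, for fixed k, these languages are identifiable from positive data, and that each nonempty finite set has a least k-reversible superset. In particular, the class has M-finite thickness. The next theorem shows that the approximation of regular targets in [12] does not extend to all targets that have a minimal concept.

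**Theorem 5.4.** *Let k ≥ 0, and let Σ have at least two letters. The class of k-reversible languages over Σ is not weakly minimally inferable.*

*Proof.* Let two of the letters act on N from the right as the permutations

α = (3 4)(5 6)(7 8)⋯ and β = (1 2 3)(4 5)(6 7)⋯.

Let all other letters act trivially, and write q·u for the image of q under a word u. Since α and β have finite order, the permutations given by words form a group G.

*Claim A: G is 2-transitive on N.* The permutations α and β³ = (4 5)(6 7)⋯ fix 1 and 2, and generate a group that is transitive on {3, 4, …}. Conjugating β⁴ = (1 2 3) by this group gives every 3-cycle (1 2 m). These generate all even permutations of finite support, which proves the claim.

Put L = {u | 1·u = 1}. Let Aₙ consist of the words of L all of whose prefixes u′ satisfy 1·u′ ≤ n. This language is regular. If u₁vw, u₂vw ∈ Aₙ, then 1·u₁v = 1·u₂v, because w acts as a permutation. Hence (u₁v)⁻¹Aₙ = (u₂v)⁻¹Aₙ, and Aₙ is k-reversible.

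The Aₙ increase and have union L. None equals L, because by transitivity some word of L has a prefix that takes 1 to n + 1. So L is the union of a chain.

*Claim B: Every k-reversible K ⊇ L contains all words of length at least k.* For q ∈ N and v ∈ Σᵏ, put

R(q, v) = (uv)⁻¹K, where u is any word with 1·u = q.

This does not depend on u. Indeed, choose w with q·vw = 1. Then uvw ∈ L ⊆ K for every such u, and k-reversibility applies.

Write q ≈ q′ if R(q, v) = R(q′, v) for all v ∈ Σᵏ. Since K is regular, ≈ has finitely many classes. Given a letter x and v ∈ Σᵏ, write xv = v′y with v′ ∈ Σᵏ and y ∈ Σ. Then R(q·x, v) = y⁻¹R(q, v′), so ≈ is preserved by G. As N is infinite, some two distinct points are equivalent. By Claim A, all points are equivalent.

Now take any word uv with |v| = k, and choose q with q·v = 1. The empty word belongs to R(q, v) = R(1·u, v). Thus uv ∈ K, which proves the claim.

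By Claim B, the chain has only finitely many upper bounds, and Σ\* is one of them. Hence it has a minimal upper bound, and Theorem 3.5 completes the proof. ∎

## 6. Concluding Remarks

For classes with locally M-finite thickness, minimal inference has exactly one obstruction: an ascending chain with a minimal upper bound. Under M-finite thickness, finite elasticity is necessary for refutable and strong-minimal inference. Reliable inference needs less, as finitely generated subsemigroups and linear sets show. The reversible languages show that ordinary identifiability cannot take the place of the condition on chains.

Without a thickness assumption, the condition on chains remains necessary but is no longer sufficient. Theorem 3.8 then characterizes reliable minimal inferability, and by Corollary 4.1 it also characterizes minimal inferability under MEF-condition. We have not characterized minimal inferability without reliability for classes that violate MEF-condition, and we have not considered the efficiency of inference.
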